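# The Complexity of Approximating Optimal Cost Almost-sure Reachability in POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially observable Markov decision process (POMDP) with target states and positive integer costs, the optimal cost is the least expected total cost with which the target can be reached almost-surely. Chatterjee, Chmelík, Gupta and Kanodia proved that it can be approximated, by an algorithm that makes double-exponentially many iterations. We study the complexity of the problem itself and prove the following: (i) additive approximation is 2EXPTIME-complete, already for unit costs and two observations; (ii) double-exponential memory suffices for near-optimal strategies, and is necessary even for a double-exponential approximation ratio; (iii) in blind POMDPs additive approximation is EXPSPACE-complete, whereas multiplicative approximation is only PSPACE-complete.

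## 1 Introduction

**POMDPs.** A POMDP models a controller that acts on a finite stochastic system and sees only an observation of its state. If there is just one observation, the POMDP is *blind*. It is then a probabilistic automaton, and a pure strategy is a word [18].

**Reachability and total cost.** The controller must reach a target with probability 1 while keeping the expected total cost small. Chatterjee, Chmelík, Gupta and Kanodia [5] showed that the optimal cost cannot be approximated for arbitrary integer costs. Their main theorem states that for positive costs both additive and multiplicative approximation are decidable. Their algorithm makes at most double-exponentially many iterations, and on some inputs it needs that many.

Both bounds concern one algorithm. The lower bound comes from POMDPs whose optimal cost is large but easy to compute, so it does not exclude much faster methods. The best hardness result we know of is the EXPTIME-hardness inherited from almost-sure reachability [6]. The upper bound counts exact finite-horizon computations, each over a set of beliefs that can be exponential in the horizon.

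**Our contributions.** All results are for positive costs.

1. *(Time).* Additive approximation is 2EXPTIME-complete. Hardness holds for unit costs, two observations and every fixed error. Thus every algorithm needs double-exponential time.
2. *(Memory).* For both kinds of approximation, a strategy with double-exponential memory can be computed in double-exponential time. There are POMDPs with $n$ states in which even the ratio $2^{2^{\Omega(n)}}$ requires $2^{2^{\Omega(n)}}$ memory states. In contrast, $2^n$ memory states suffice for almost-sure reachability.
3. *(Blind POMDPs).* Additive approximation is EXPSPACE-complete and multiplicative approximation is PSPACE-complete. So the two problems, which [5] solves by the same procedure, provably differ in complexity.

One case is not fully settled. For general POMDPs, the decision version of multiplicative approximation is 2EXPTIME-complete if the error is $2^{-k}$ with $k$ in binary. If the error itself is written in binary, we only place it between EXPTIME and 2EXPTIME.

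*Comparison with earlier work.* The algorithms of [2, 14] treat Goal-POMDPs, in which the target is reachable from every state. Our results imply that this class is strictly easier (Remark 1). Recent work treats other objectives on subclasses. Approximation is EXPTIME-complete for long-run averages in revealing POMDPs [1], and is possible in triple-exponential time for reachability probabilities in posterior-deterministic POMDPs [9].

We borrow several techniques. Lemma 2 uses the sum-check protocol [17] with a space-bounded verifier, as in [10, 12]. Checking a computation through probabilities goes back to work on probabilistic automata [8, 18], where the squared-difference test is also standard. The memory bound rests on the limits of finite-memory testing [13, 15], and rounding beliefs to a grid is classical [2, 16]. Lemma 6 is a relative-error version of the coin theorem for branching programs [3, 20] and adapts its random-restriction argument. Lemma 9 is in the spirit of factorization forests [19].

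## 2 Definitions

**POMDPs.** A POMDP $G$ has a set $S$ of $n$ states, a set $\mathcal A$ of actions, and a rational stochastic matrix $M_a$ for each action. Each state has an observation, and the initial distribution $\lambda_0$ is supported on states with a common observation. We write $M_{a,z}$ for $M_a$ with all columns set to zero except those of states with observation $z$. The target states $T\subseteq S$ are absorbing and cost nothing. All other costs $c(s,a)$ are positive integers, at most $c_{\max}$. We write $c_a$ for the column vector $c(\cdot,a)$ and $|G|$ for the size of $G$ in binary.

**Strategies and optimal cost.** A strategy $\sigma$ chooses actions, possibly at random, from past actions and observations. A finite-memory strategy does so through a finite automaton, whose updates and outputs may be randomized. Its expected total cost is $\mathsf{Val}(\sigma)$, and $\mathsf{optCost}=\inf_\sigma\mathsf{Val}(\sigma)$. A strategy of finite cost necessarily reaches $T$ almost-surely.

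**Winning belief-supports.** The belief-support after a history is the set of states consistent with it. It is *winning* if some strategy reaches $T$ almost-surely from all its states. An action is *allowed* if every possible next belief-support is winning. We use two known facts.

* **(F1)** Deciding whether a belief-support is winning is EXPTIME-complete [6]. For blind POMDPs it is PSPACE-complete [4, 7].
* **(F2)** Almost-sure winning strategies play only allowed actions. The strategy $\sigma_{\mathsf{Allow}}$, which plays the allowed actions uniformly at random, wins almost-surely from every winning belief-support [5, Lemmas 5 and 6].

Under $\sigma_{\mathsf{Allow}}$, the pairs of a state and a winning belief-support containing it form a Markov chain. Every pair has a path to the target of length at most $n2^n$. If $p_{\min}$ is the least positive transition probability, the expected cost from every pair is therefore at most
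$$U=c_{\max}\,n2^n\,\lceil|\mathcal A|/p_{\min}\rceil^{n2^n}\le 2^{2^{\mathrm{poly}(|G|)}}.$$

**Approximation problems.** The input consists of $G$, a rational $\epsilon>0$ in binary, and a threshold $\theta$. Since costs can be double exponential, $\theta$ is given as a sum of powers of two with exponents in binary.

* ADD: distinguish $\mathsf{optCost}\le\theta$ from $\mathsf{optCost}>\theta+\epsilon$.
* MULT: distinguish $\mathsf{optCost}\le\theta$ from $\mathsf{optCost}>(1+\epsilon)\theta$.

In the algorithms we assume that $\epsilon\le1$, that the initial support is winning, and that $\lambda_0(S\setminus T)>0$. The other cases are trivial or reduce to this one. Then $\lambda_0(S\setminus T)\le\mathsf{optCost}\le U$.

**Truncation.** Suppose $\sigma$ plays allowed actions for $h$ steps. Let $J_h(\sigma)$ be the expected cost of these steps, plus $U$ times the probability of being outside $T$ after them. The next lemma is essentially the argument of [5].

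**Lemma 1.** *We have $\mathsf{optCost}\le J_h(\sigma)$ for all such $h$ and $\sigma$, and $\min_\sigma J_H(\sigma)\le(1+U/H)\,\mathsf{optCost}$.*

*Proof.* For the first claim, continue with $\sigma_{\mathsf{Allow}}$ after $h$ steps. For the second, a strategy $\sigma$ of finite cost plays only allowed actions, and is outside $T$ after $H$ steps with probability at most $\mathsf{Val}(\sigma)/H$. ∎

## 3 Approximating optCost in General POMDPs

### 3.1 Lower bound on time

**Intuitive proof idea.** The controller writes a computation whose configurations have exponential length. The almost-sure requirement enforces everything that small automata can check. It remains to check that each configuration is copied correctly. A random test detects a wrong copy with a double-exponentially small advantage, and a double-exponential delay turns that advantage into a large cost.

We cannot simply simulate an alternating machine with random universal moves, since a rejecting branch might have triple-exponentially small probability. We therefore start from an interactive proof.

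**Copying games.** A *copying game* consists of a length $\ell=2^m$, a string $x^{\mathrm{init}}\in\{0,1\}^\ell$, and two relations $\mathsf{Succ}_0,\mathsf{Succ}_1$ on $\{0,1\}^\ell$. The number $m\ge5$ is given in unary. The string and the relations are given by deterministic automata, which read pairs of strings in parallel.

Let $r_1=0$, and let $r_2,r_3,\dots$ be independent fair bits. In round $i$ the player sees $r_i$ and writes a pair $(x_i,y_i)$. A strategy is *legal* if, almost-surely, $x_1=x^{\mathrm{init}}$ and $(x_i,y_i)\in\mathsf{Succ}_{r_i}$ for all $i$. There is a *mismatch* at $i$ if $x_{i+1}\ne y_i$.

**Lemma 2.** *Let $L\in\mathrm{2EXPTIME}$. From a word $u$ one can compute in polynomial time a copying game such that:*

1. *if $u\in L$, some legal strategy never has a mismatch;*
2. *if $u\notin L$, every legal strategy has, with probability at least $1/2$, a mismatch at some $i\le2^\ell$.*

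*For $L\in\mathrm{EXPSPACE}$ the same holds with all $r_i$ fixed to $0$.*

*Proof.* We first describe a public-coin verifier that uses exponential space. View a one-tape machine for $L$ as a cellular automaton running for $2^d$ steps on a ring of $2^d$ cells, where $d=2^{\mathrm{poly}(|u|)}$. It accepts if cell $0$ finally holds a designated symbol.

Embed the cell alphabet in the field $\mathbb F$ of size $2^{2d}$, and write the local rule as a polynomial $\varphi$ of constant degree. Let $f_t:\mathbb F^d\to\mathbb F$ be the multilinear extension of the configuration at time $t$. Then
$$f_{t+1}(z)=\sum_{i,j,k\in\{0,1\}^d}\psi(z,i,j,k)\,\varphi\big(f_t(i),f_t(j),f_t(k)\big),$$
where $\psi$ is the multilinear extension of the predicate $(i,j,k)\equiv(z-1,z,z+1)\pmod{2^d}$. A fixed automaton recognizes this predicate bit by bit, so $\psi$ can be evaluated through a product of $d$ matrices of constant size.

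The verifier starts with the claim that $f_{2^d}(0)$ is the designated symbol. It reduces a claimed value of $f_{t+1}$ to a claimed value of $f_t$ in two stages.

* The sum-check protocol [17] reduces the claim to a claimed value of the summand at one point $(i,j,k)\in\mathbb F^{3d}$. It uses $3d$ rounds with polynomials of constant degree.
* The prover sends the restriction of $f_t$ to a quadratic curve through $i,j,k$, a polynomial of degree at most $2d$. The verifier checks the claimed summand against it. Its value at a random point of the curve becomes the new claim.

A truthful prover passes all checks. A false claim leads to rejection or to another false claim, except with probability $O(d)/|\mathbb F|$. The verifier evaluates $f_0$ itself, as all but $O(|u|)$ cells are initially blank. The total error is $O(d2^d)/|\mathbb F|\le1/2$ for large $d$. Each message is stored in full before the next coin is tossed. The verifier uses space $\mathrm{poly}(d)$ and halts on every branch.

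Implement the verifier on one tape. Each step is deterministic, reads one public coin, or reads one bit from the prover, and the first step is deterministic. Encode its configurations cell by cell in $\ell=2^m$ bits, with $m$ polynomial in $|u|$. No configuration repeats along a branch, so it halts within $2^\ell$ steps.

Now make accepting configurations their own successors. Let $\mathsf{Succ}_r$ contain $(x,y)$ if $y$ is a non-rejecting successor of $x$ when the coin, if read, is $r$. These relations and the initial configuration have automata of polynomial size.

The truthful prover gives (1). For (2), a legal strategy defines a prover, which follows it until the first mismatch and tosses the unread coins itself. If there is no mismatch at any $i\le2^\ell$, the verifier accepts. This has probability at most $1/2$.

For $L\in\mathrm{EXPSPACE}$, use a deterministic machine for $L$ in place of the verifier. ∎

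**Reduction.** We turn a copying game into a POMDP with unit costs. The actions are the triples $(j,\alpha,\beta)\in\{0,\dots,m\}\times\{0,1\}^2$. An action with $j=m$ ends a *round*. The bits $\alpha$ and $\beta$ played in round $i$ spell $x_i$ and $y_i$.

There are two absorbing states, the target and a losing sink, both with observation $0$. Every other state contains a *public bit*, which is its observation. This bit is initially $0$ and is redrawn fairly at the end of each round. With probability $1/2$ the play starts in the *tester*, and otherwise in a uniformly chosen one of $m+1$ *monitors*.

A monitor is a deterministic automaton that reads the actions and the public bit. If it objects to an action, the play moves to the sink. Otherwise the play moves to the target with probability $1/2$ and continues in the monitor with probability $1/2$.

* For $0\le i<m$, monitor $i$ stores one bit, initially $0$. If $j>i$, it requires the bit to be $1$ and resets it. If $j=i$, it requires the bit to be $0$ and sets it. If $j<i$, it does nothing. Together these *counter monitors* force $j$ to be the number of trailing ones of an $m$-bit counter, so every round has exactly $\ell$ steps.
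* The last monitor checks that $x_1=x^{\mathrm{init}}$ and that $(x_i,y_i)\in\mathsf{Succ}_{r_i}$ in each round.

To *sample* a string $x$ while it is being written, toss a fair coin at each position and record the bit at the first head. Record $0$ if there is no head. The sample has mean $\nu(x)=\sum_{k=1}^{\ell}x[k]2^{-k}$. The tester has three phases and constantly many states, and all its tosses are independent.

* *Waiting.* In each round $i$ it takes two samples $Y,Y'$ of $y_i$ and tosses one further coin per step. If these $\ell$ coins are all heads, it keeps $Y,Y'$ and starts testing.
* *Testing.* In round $i+1$ it takes two samples $X,X'$ of $x_{i+1}$. It then starts delaying with probability $\frac12\big(1+(X-Y)(X'-Y')\big)$, and otherwise moves to the target.
* *Delaying.* It tosses four coins per step, and moves to the target after the first round in which all $4\ell$ coins are heads.

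The construction takes polynomial time. Let $\theta=1+\ell/2+\ell2^{\ell-1}+\ell2^{4\ell-2}$. This is a sum of four powers of two whose exponents have $O(m)$ bits.

**Lemma 3.** *If $u\in L$, then $\mathsf{optCost}=\theta$. If $u\notin L$, then $\mathsf{optCost}\ge\theta+2^\ell$.*

*Proof.* Draw all public bits and the random choices of the strategy in advance. They determine an infinite action sequence, which is followed until absorption. This sequence is independent of the starting component and of the hidden tosses. Unless it objects, a monitor survives any finite number of steps with positive probability. Hence a strategy of finite cost almost-surely respects the counter, and is a legal strategy of the copying game.

Under any such strategy a monitor costs $2$ in expectation. The tester waits for $2^\ell$ rounds in expectation and tests for one round. A delay lasts $2^{4\ell}$ rounds in expectation. Given the action sequence, and given that waiting ends with round $i$, independence yields
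$$\mathbb E[(X-Y)(X'-Y')]=(\nu(x_{i+1})-\nu(y_i))^2.$$
Therefore
$$\mathsf{Val}(\sigma)=1+\frac\ell2\Big(2^\ell+1+2^{4\ell}\,\frac{1+\Delta}2\Big)=\theta+\ell2^{4\ell-2}\Delta,$$
where
$$\Delta=\sum_{i\ge1}2^{-\ell}(1-2^{-\ell})^{i-1}\,\mathbb E\big[(\nu(x_{i+1})-\nu(y_i))^2\big]\ge0.$$
A strategy without mismatches has $\Delta=0$. For $i\le2^\ell$ the weight of term $i$ is at least $2^{-\ell-2}$, and a mismatch makes the square at least $2^{-2\ell}$. So if $u\notin L$, Lemma 2 gives $\Delta\ge2^{-3\ell-3}$. The excess over $\theta$ is then at least $\ell2^{\ell-5}\ge2^\ell$. ∎

### 3.2 Lower bound on memory

**Lemma 4.** *For $m\ge5$ and $\ell=2^m$ there is a POMDP with $O(m)$ states, unit costs, two observations and finite optimal cost, in which every strategy with at most $2^{\ell-4}$ memory states costs more than $2^{\ell-4}\cdot\mathsf{optCost}$.*

*Proof.* Keep the public bit and the counter monitors, and use actions $(j,g)$ with $g\in\{0,1,\mathsf{wait}\}$. The tester, entered with probability $1/2$, now holds a uniformly random secret bit and tosses one coin per step. At the last action of a round it reads $g$.

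* If $g=\mathsf{wait}$, the next public bit is the secret if all $\ell$ coins were heads, and is fair otherwise.
* If $g$ is the secret, the play moves to the target.
* Otherwise the delaying phase starts.

The monitors can produce every finite sequence of public bits, so strategies of finite cost again respect the counter. Put $\beta=2^{-\ell}$. Each waiting round gives an independent signal that equals the secret with probability $(1+\beta)/2$. By Hoeffding's inequality, the majority of $2^{3\ell}$ signals is wrong with probability at most $\exp(-2^{\ell-1})$. Hence $\mathsf{optCost}\le\ell2^{3\ell}$.

Consider a strategy of finite cost with $k\le2^{\ell-4}$ memory states. For each secret, the reachable pairs of memory state and public bit at the starts of rounds form a Markov chain. It has at most $2k$ transient states and two absorbing states, one for each guess. Corresponding transition probabilities of the two chains differ by a factor of at most $(1+\beta)/(1-\beta)\le e^{3\beta}$.

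By the spanning-forest formula [11, Ch. 6, §3], an absorption probability is a ratio of two sums of products, where each product has one transition probability per transient state. So the probability of each guess differs between the chains by a factor of at most $e^{12\beta k}<3$. The guess is therefore wrong with probability at least $1/6$. The cost is at least $\ell2^{4\ell}/12>2^{\ell-4}\,\mathsf{optCost}$. ∎

### 3.3 Approximation algorithm

**Lemma 5.** *In time $\mathrm{poly}(|G|)\,(U/\epsilon)^{O(n)}$ one can compute a number $W$ and a strategy $\sigma$ with $(U/\epsilon)^{O(n)}$ memory states such that $\mathsf{Val}(\sigma)\le W\le\mathsf{optCost}+\epsilon$.*

*Proof.* Put $H=\lceil2U^2/\epsilon\rceil$, $R=Hc_{\max}+U$ and $D=\lceil8HRn/\epsilon\rceil$. For a vector $x\ge 0$, let $\lceil x\rceil$ be obtained by rounding each entry up to a multiple of $1/D$. This preserves the support. A *grid vector* is a vector in $\{0,1/D,\dots,1\}^S$ with winning support and $\|x\|_1\le1+n/D$. On grid vectors define
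$$W_0(x)=U\,x(S\setminus T),\qquad W_h(x)=\min_{a\text{ allowed}}\Big[xc_a+\sum_{z:\,p_z>0}p_z\,W_{h-1}(x_z)\Big],$$
where $p_z=\|xM_{a,z}\|_1$ and $x_z=\lceil xM_{a,z}/p_z\rceil$. Let $W=W_H(\lceil\lambda_0\rceil)$. If $q$ is a common denominator of the transition probabilities, then $D^{h+1}q^hW_h$ is integral. So the table can be computed exactly within the stated time.

The strategy starts with memory $(H,\lceil\lambda_0\rceil)$. With memory $(h,x)$ it plays a minimizing action, and on observing $z$ it moves to $(h-1,x_z)$. At $h=0$ it switches to $\sigma_{\mathsf{Allow}}$. Since $xM_{a,z}\le p_zx_z$, induction on $h$ shows that its expected costs from memory $(h,x)$, weighted by $x$, sum to at most $W_h(x)$. Hence $\mathsf{Val}(\sigma)\le W$.

Let $V_h$ be given by the same recursion without rounding, so that $V_H(\lambda_0)=\min_\sigma J_H(\sigma)$. On vectors with a fixed support, $V_h$ is a minimum of linear functions with coefficients in $[0,R]$. Rounding its argument therefore adds at most $Rn/D$. By induction $W_h\le V_h+e_h$, where
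$$e_0=0,\qquad e_h=(1+n/D)(e_{h-1}+Rn/D).$$
As $D\ge nH$, we have $e_H\le3HRn/D$. Lemma 1 now gives $W\le\mathsf{optCost}+U^2/H+4HRn/D\le\mathsf{optCost}+\epsilon$. ∎

**Theorem 1.** *The following hold for POMDPs with positive costs.*

1. *ADD is 2EXPTIME-complete. Hardness holds for unit costs, two observations and every fixed $\epsilon$.*
2. *MULT is in 2EXPTIME. It is 2EXPTIME-complete if $\epsilon=2^{-k}$ is given by $k$ in binary.*
3. *For both kinds of approximation, a finite-memory strategy can be computed in double-exponential time, and double-exponential memory is necessary in the worst case.*

*Proof.* The upper bounds follow from Lemma 5, applied with error $\epsilon\lambda_0(S\setminus T)$ in the multiplicative case. Hardness of ADD follows from Lemmas 2 and 3, where $m$ can be taken as large as needed. The same instances are hard for MULT with $\epsilon=2^{-4\ell}$, because $\theta<2^{5\ell}$. The memory bound is Lemma 4. ∎

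*Remark 1.* If the target is reachable from every state, all actions are allowed, and $U$ can be replaced by $c_{\max}n\lceil|\mathcal A|/p_{\min}\rceil^n$. Lemma 5 then runs in exponential time. By Theorem 1 and the time hierarchy theorem, ADD has no polynomial-time reduction to its restriction to Goal-POMDPs.

## 4 Approximating optCost in Blind POMDPs

In a blind POMDP we must optimize a product of double-exponentially many stochastic matrices. We show that polynomially many significant bits suffice to evaluate such a product up to a small relative error. We then show that it suffices to consider products described by expressions of linear depth.

**Notation.** Write $P\approx_\delta Q$ if $e^{-\delta}P\le Q\le e^\delta P$ entrywise. Constants hidden in $O(\cdot)$ are absolute. Fix an integer $H\ge2$ and $0<\eta<1$. For a sufficiently large absolute constant $C$, put
$$\xi=\frac{\eta^2}{5n},\qquad K=Cn^2\ln(H/\xi),\qquad\kappa=2K^n.$$
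We often use that the least entry of a product of stochastic matrices is at least the least entry of its last factor.

### 4.1 Stability of long products

A relative error $\delta$ in each of $H$ factors trivially gives an error of at most $H\delta$ in the product. For stochastic matrices, $H$ can be replaced by the much smaller $\kappa$.

**Lemma 6.** *Let $k\le n$, $h\le H$ and $\eta\le\delta\le1/\kappa$. Let $P_t\approx_\delta Q_t$, for $1\le t\le h$, be $k\times k$ stochastic matrices with entries at least $\eta$. Then $P_1\cdots P_h\approx_{\kappa\delta}Q_1\cdots Q_h$.*

*Proof.* We prove the following for $\delta K^k\le1$, with no lower bound on $\delta$ or on the entries. For every distribution $b$ and every column vector $g\in[0,1]^k$,
$$bQ_1\cdots Q_hg\le e^{\delta K^k}\,bP_1\cdots P_hg+5k\xi.\tag{1}$$
The lemma follows by taking unit vectors, using $5k\xi\le\eta^2\le\delta\eta$, and exchanging $P$ and $Q$. We use induction on $k$. The case $k=1$ is trivial.

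*Extracting a non-injective map.* Let $\pi_t(x)$ be the position of a largest entry in row $x$ of $P_t$. Call the transitions $x\to\pi_t(x)$ *regular*, and let $a_t=\max_x\big(1-P_t(x,\pi_t(x))\big)$.

If $a_t>0$, some irregular transition has probability at least $a_t/k$. Either $\pi_t$ is non-injective, or it becomes so when this transition is substituted. Let $F_t$ be the 0/1 matrix of the resulting non-injective map. With $\rho_t=a_t/(4k)$, define
$$P'_t=\frac{P_t-\rho_tF_t}{1-\rho_t},\qquad Q'_t=\frac{Q_t-\rho_tF_t}{1-\rho_t}.$$
If $a_t=0$, the matrices are left unchanged.

We have $P_t-\rho_tF_t\ge\frac34P_t$ and $|Q_t-P_t|\le2\delta P_t$. So $P'_t$ and $Q'_t$ are stochastic, and $P'_t\approx_{O(\delta)}Q'_t$. Since rows sum to one, a regular entry of $Q_t$ differs from that of $P_t$ by at most $2\delta a_t$. Hence regular entries of $P'_t$ and $Q'_t$ agree within a factor $e^{O(\delta ka_t)}$. In both matrices the irregular entries of a row sum to at most $2a_t$.

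*Random restriction.* Select each time $t$ independently with probability $\rho_t$. At selected times use $F_t$ in both products, and at other times use $P'_t$ and $Q'_t$. The expectations of the resulting products are the original products.

Let $\Lambda=4n\ln(H^2/\xi)$. Except with probability $H^2e^{-\Lambda/(4k)}\le\xi$, every interval of unselected times has $\sum a_t\le\Lambda$. Fix a selection with this property, and cut both products into segments after each selected time.

Let $r=\lceil11\Lambda\rceil$. From any state, the probability of making at least $r$ irregular transitions at the unselected times of a segment is at most
$$(2\Lambda)^r/r!\le2^{-r}\le\xi/H.$$
Condition each row of each segment on making fewer than $r$ such transitions. This changes each of the two quantities $b(\cdots)g$ by at most $\xi$. Each remaining path through a segment has probabilities in the two products that agree within a factor $e^{O(\delta r+\delta k\Lambda)}$. For large $C$, corresponding conditioned segment matrices are therefore related by $\approx_{\delta K/3}$.

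*Induction step.* Every segment except the last ends with a non-injective map, and hence in a fixed set of $k-1$ states. So the segments strictly between the first and the last can be regarded as $(k-1)\times(k-1)$ stochastic matrices. Apply the induction hypothesis to them, and the entrywise bound to the first and last segments. The resulting exponent is at most
$$(\delta K/3)(K^{k-1}+2)\le\delta K^k,$$
and the additive error is at most $5(k-1)\xi$. Undoing the conditioning and averaging over selections adds at most $(2+e)\xi<5\xi$. This proves (1). ∎

### 4.2 Short descriptions of long words

**Labelled graphs and expressions.** We consider directed multigraphs in which each edge has a positive integer length and a $k\times k$ stochastic matrix as its label, with $k\le n$. The product of the labels along a walk $w$ is $P_w$.

An edge is an *expression* of depth $0$. If $e_1,\dots,e_r$ are expressions of depth at most $d$ and $h_1,\dots,h_r\ge1$, then $e_1^{h_1}\cdots e_r^{h_r}$ is an expression of depth at most $d+1$, provided it spells a walk. The *width* of an expression is the largest $r$ that occurs in it.

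**Types.** Fix $\delta$ with $2\eta\le\delta\le c_0/(n\kappa)^2$, for a sufficiently small absolute constant $c_0$. Consider stochastic matrices with at most $n$ rows and columns and entries in $\{0\}\cup[\eta,1]$. Two of them have the same *type* if they have the same shape, the same zeros, and the same value $\lfloor\ln(x)/\delta^2\rfloor$ at each nonzero entry $x$. They are then related by $\approx_{\delta^2}$. There are at most
$$\Theta=n^2\big(3+\ln(1/\eta)/\delta^2\big)^{n^2}$$
types. We fix one *representative* of each.

We begin with a standard rearrangement.

**Lemma 7.** *In a graph with $N$ vertices and $E$ edges, every walk can be reordered, keeping its endpoints, into at most $N^2+E$ factors, each an edge or a power of a simple cycle.*

*Proof.* Cut the walk at the first visit to each vertex, and erase the cycles within each piece. At most $N^2$ edges remain, and they visit the same vertices. The erased edges form a nonnegative integer circulation, which is a sum of at most $E$ multiples of simple cycles. Insert each multiple at a vertex of its cycle. ∎

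**Lemma 8.** *Consider a graph with $N$ vertices and $E$ edges whose labels have entries at least $\eta$. Let $v$ be a walk with $P_v(x,x)\ge1-\delta$ for all $x$. Then $v$ can be reordered into a walk $v'$ with the same endpoints and $P_{v'}\approx_{O(n\delta)}P_v$. Moreover, $v'$ has an expression of depth at most $2$ and width polynomial in $N$, $E$, $n^n$ and $\Theta$.*

*Proof.* By Gershgorin's theorem, $|\det P_v|\ge(1-2\delta)^k$. By Hadamard's inequality, every stochastic matrix $P$ satisfies
$$|\det P|\le\prod_x\big(\max_yP(x,y)\big)^{1/2}\le\exp\Big(-\tfrac12\sum_x\big(1-\max_yP(x,y)\big)\Big).$$
Let $\gamma$ be the sum of $1-\max_yP(x,y)$ over all rows of all labels along $v$. It follows that $\gamma\le5k\delta$.

The path from $x$ that follows largest entries has probability at least $1-\gamma>\delta$, so it ends in $x$. Hence the largest entries of each edge $e$ of $v$ define a permutation $\pi_e$, and these permutations compose to the identity.

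Lift the graph by recording the accumulated permutation $\pi$ in the vertex, and label the lift of $e$ at $\pi$ by $(x,y)\mapsto P_e(\pi x,\pi_e\pi y)$. A lifted walk that starts and ends at the identity permutation has the same product as its projection. At the price of a factor $k!$ in the size of the graph, we may thus assume that the labels $P_1,\dots,P_h$ of $v$ have off-diagonal entries summing to $\gamma$.

For a sequence $p=(x_0,\dots,x_r)$ of distinct states, define
$$I_p(t)=\sum_{1\le t_1<\dots<t_r\le t}\ \prod_{i=1}^rP_{t_i}(x_{i-1},x_i),$$
with $I_p=1$ if $r=0$. Let $I(x,y)$ be the sum of $I_p(h)$ over all $p$ from $x$ to $y$. Then
$$(1-\gamma)I\le P_v\le I.\tag{2}$$
The lower bound counts the trajectories that make exactly the jumps of some $p$ and otherwise stay in place. The upper bound is a union bound, because loop erasure extracts such a sequence of jumps from every trajectory. The same bounds hold for every reordering of $v$, with its own sums.

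Each $I_p$ is nondecreasing, with values in $\{0\}\cup[\eta^k,1]$. Mark step $t$ if, for some $p$, it makes $I_p$ nonzero or changes $\lfloor\ln(I_p)/\delta\rfloor$. At most $n^{n+1}(3+n\ln(1/\eta)/\delta)$ steps are marked. Apply Lemma 7 to each maximal stretch of unmarked steps. This gives a walk $v'$ with an expression of the required form. Let $I'_p$ denote its sums.

We claim that $I'_p(t)\approx_{2r\delta}I_p(t)$ for all $t$, by induction on $r$. Let $q$ be $p$ without its last state. The increment of $I_p$ at step $t$ is $I_q(t-1)P_t(x_{r-1},x_r)$. At a marked step, the increments of $I_p$ and $I'_p$ are related by $\approx_{2(r-1)\delta}$.

Over an unmarked stretch, $I_q$ varies by a factor of at most $e^\delta$, and reordering preserves $\sum_tP_t(x_{r-1},x_r)$. So the total increments over the stretch are related by $\approx_{(2r-1)\delta}$. Summing increments gives $I'_p\approx_{(2r-1)\delta}I_p$ at all times outside the interiors of stretches. Inside a stretch, monotonicity and the absence of marks cost at most another $\delta$. This proves the claim, and (2) gives the lemma. ∎

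**Lemma 9.** *Consider a graph with $N$ vertices whose labels are $k\times k$ matrices with entries at least $2^k\eta$. For every nonempty walk $w$ of length at most $H$ there is a walk $w'$ such that:*

1. *$w'$ has the same endpoints as $w$ and is no longer than $w$;*
2. *$P_{w'}\approx_{O(kn\kappa^2\delta)}P_w$;*
3. *$w'$ has an expression of depth at most $3k$ and width $(N\Theta^kn^n)^{O(1)}$.*

*Proof.* We use induction on $k$. For each pair of endpoints and each type, choose one shortest edge and use it in place of all edges with those endpoints and that type. By Lemma 6 the error is at most $\kappa\delta$. At most $N^2\Theta$ edges remain.

*Degenerate matrices.* Call a $k\times k$ matrix $X$ *degenerate* if $X\approx_{6\delta}AB$, where $A$ is a $k\times(k-1)$ stochastic matrix with entries at least $2^{k-1}\eta$ and $B$ is a $(k-1)\times k$ representative. For $k=1$ no matrix is degenerate.

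Let $X$ and $Y$ be nonempty products of labels. We claim that if $X$ and $XY$ have the same type and $X$ is not degenerate, then $Y(j,j)\ge1-\delta$ for all $j$.

Suppose that $1-Y(j,j)>\delta$. Write $X_i$ for the columns of $X$, and put
$$c_i=\frac{Y(i,j)}{1-Y(j,j)}\in[2^k\eta,1/\delta]\qquad(i\ne j).$$
From $|(XY)_j-X_j|\le2\delta^2X_j$ we obtain
$$\Big|\sum_{i\ne j}c_iX_i-X_j\Big|\le2\delta X_j.$$
Replacing $X_j$ by $\sum_{i\ne j}c_iX_i$ gives a matrix $\hat AB$. Here $\hat A$ has the columns $(1+c_i)X_i$ for $i\ne j$. Row $i$ of $B$ has $1/(1+c_i)$ in position $i$ and $c_i/(1+c_i)$ in position $j$, and both numbers are at least $\eta$. The row sums of $\hat A$ lie in $[1-2\delta,1+2\delta]$. Normalizing these rows and replacing $B$ by its representative shows that $X$ is degenerate. This proves the claim.

*Epochs.* Repeatedly cut off the shortest nonempty prefix of $w$ whose product is degenerate. This gives *epochs* $w=u_1\cdots u_su_{s+1}$ with $P_{u_i}\approx_{6\delta}A_iB_i$ for $i\le s$. The last epoch may be empty. No proper nonempty prefix of an epoch has a degenerate product.

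Within an epoch, read one edge, jump to the last prefix whose product has the same type as the current one, and repeat. This splits the epoch into at most $\Theta$ edges and at most $\Theta$ skipped factors. By the claim, Lemma 8 applies to every skipped factor. With Lemma 6 we obtain a reordering $u'_i$ of $u_i$ such that
$$P_{u'_i}\approx_{O(n\kappa\delta)}P_{u_i},$$
and $u'_i$ has an expression of depth at most $2$ and width $(N\Theta n^n)^{O(1)}$. If $s\le1$, in particular if $k=1$, concatenating the $u'_i$ finishes the proof.

*Reducing the dimension.* Form a new graph whose vertices are the pairs of an old vertex and a representative. It has at most $N\Theta$ vertices. For $2\le i\le s$, add an edge $i$ from (end of $u_{i-1}$, $B_{i-1}$) to (end of $u_i$, $B_i$). It has the length of $u_i$ and the label $B_{i-1}A_i$. This label is a $(k-1)\times(k-1)$ stochastic matrix with entries at least $2^{k-1}\eta$.

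The induction hypothesis replaces the walk $2,\dots,s$ by a walk $i_1,\dots,i_r$. Put
$$w'=u'_1\,u'_{i_1}\cdots u'_{i_r}\,u'_{s+1}.$$
This is a walk satisfying (1). Substitution increases the depth by at most $2$, and the outer concatenation by $1$, which gives (3).

Since consecutive edges of the new graph share their representative,
$$(A_1B_1)(A_{i_1}B_{i_1})\cdots(A_{i_r}B_{i_r})=A_1\,(B_{i_1-1}A_{i_1})\cdots(B_{i_r-1}A_{i_r})\,B_s.$$
Up to the error from the induction hypothesis, the right side equals $(A_1B_1)\cdots(A_sB_s)$. By Lemma 6, replacing each $A_iB_i$ by $P_{u'_i}$ in the first product, and by $P_{u_i}$ in the second, adds an error of $O(n\kappa^2\delta)$. Appending the last epoch gives (2). ∎

### 4.3 Approximation algorithms

In a blind POMDP, the words of allowed actions are the walks from the initial support in the graph of winning belief-supports. By (F1), the edges of this graph can be recognized in polynomial space. For such a word $w$, write $J(w)=J_{|w|}(w)$. The minimum in Lemma 1 is attained by a word.

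**Lemma 10.** *For blind POMDPs, ADD is in EXPSPACE.*

*Proof.* Take $H,R,D$ as in Lemma 5. Guess $H$ allowed actions one at a time. Maintain $x_0=\lceil\lambda_0\rceil$ and $x_t=\lceil x_{t-1}M_{a_t}\rceil$, and accumulate the costs and the final penalty using these vectors. The vector $x_t$ dominates the true distribution, has the same support, and has excess mass at most $(t+1)n/D$. So the computed cost lies in $[J(w),J(w)+\epsilon/2]$.

Accept if it is at most $\theta+\epsilon$. This is correct by Lemma 1. All numbers have exponentially many bits, and Savitch's theorem removes the nondeterminism. ∎

**Lemma 11.** *For blind POMDPs, MULT is in PSPACE.*

*Proof.* It suffices to achieve the ratio $1+O(\epsilon)$ for small $\epsilon$. Let $q$ be a sufficiently large polynomial in the input length, and put
$$H=2^{2^q},\qquad\mu=H^{-2},\qquad\zeta=H^{-4},\qquad\eta=H^{-5}.$$

*Costs as probabilities.* Add an absorbing state $\bot$, and let $n$ now count it too. Define $\hat M_a(s,\bot)=\mu c(s,a)$ and $\hat M_a(s,s')=(1-\mu c(s,a))M_a(s,s')$. Let $g$ be $1$ on $\bot$, $\mu U$ on $S\setminus T$, and $0$ on $T$.

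Consider a trajectory of at most $H$ steps whose cost, including the final penalty, is $j$. Then $\mu j\le\epsilon$, and its contribution to $\lambda_0\hat M_wg$ is its probability times a number in $[(1-\epsilon)\mu j,\mu j]$.

Label each edge with action $a$ by the matrix $P_a(s,s')=(1-\zeta)\hat M_a(s,s')+\zeta/n$, and give it length $1$. The entries are at least $2^n\eta$. Passing from $\hat M$ to $P$ changes the value by at most $H\zeta\le\epsilon\mu\lambda_0(S\setminus T)\le\epsilon\mu J(w)$. Hence
$$|\lambda_0P_wg/\mu-J(w)|\le2\epsilon J(w)\qquad\text{for }|w|\le H.\tag{3}$$

Put $\delta=c_0\epsilon/(n\kappa)^2$. The numbers $\kappa$, $1/\delta$ and $\Theta$ are at most $2^{\mathrm{poly}(q)}$, so $\delta\ge2\eta$ for large $q$. Apply Lemma 1 with horizon $H/2$, then (3), then Lemma 9. We obtain a walk $w$ from the initial support with
$$|w|\le H/2,\qquad\lambda_0P_wg/\mu\le(1+O(\epsilon))\,\mathsf{optCost}.\tag{4}$$
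It has an expression of depth at most $3n$ and width at most $F=2^{\mathrm{poly}(q)}$.

*The algorithm.* Guess an expression of this depth and width, and evaluate it recursively from left to right without storing it. Guess each exponent bit by bit, using at most $\log_2H+1$ bits, and compute the power by repeated squaring. Check that endpoints match and that the walk starts at the initial support.

Unfolded, the evaluation is a binary tree whose leaves are the edges of the walk. It has at most $d=3n(F+2\log_2H+2)+1$ levels. Put $\delta_1=\epsilon/(d\kappa)$, which is at least $2^{-\mathrm{poly}(q)}\ge\eta$. At each node, compute a stochastic matrix related by $\approx_{\delta_1}$ to the product of the values of its children, or to the label at a leaf.

Store each row as positive floating-point numbers that stand for the normalized row. All entries stay above $e^{-d\delta_1}2^n\eta\ge\eta$. Multiplying and normalizing involve no subtraction, so mantissas and exponents of polynomial length suffice.

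Also maintain an upper estimate of the length of the walk, with relative rounding error at most $1/(2d)$ per node. It is correct within a factor $2$. Reject if it exceeds $H$. Each of the $O(n)$ recursion levels stores a constant number of matrices, supports and counters, so the space is polynomial.

*Correctness.* If the algorithm has not rejected, the tree has at most $H$ leaves. Expand it one level at a time. By Lemma 6, each level changes the overall product by an error of at most $\kappa\delta_1$. So the computed matrix $\tilde P$ satisfies $\tilde P\approx_\epsilon P_w$.

By (3) and Lemma 1, every completed run has $\lambda_0\tilde Pg/\mu\ge(1-O(\epsilon))\,\mathsf{optCost}$. By (4), some run has $\lambda_0\tilde Pg/\mu\le(1+O(\epsilon))\,\mathsf{optCost}$. Accept if this quantity is at most $(1+c_1\epsilon)\theta$ for a suitable constant $c_1$, where the comparison is made up to relative error $\epsilon$. Savitch's theorem completes the proof. ∎

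**Theorem 2.** *For blind POMDPs with positive costs, ADD is EXPSPACE-complete and MULT is PSPACE-complete. Both lower bounds hold for unit costs and every fixed $\epsilon$.*

*Proof.* The upper bounds are Lemmas 10 and 11. For hardness of ADD, use the last statement of Lemma 2 and fix the public bit to $0$. The POMDP of Section 3.1 is then blind, and the proof of Lemma 3 is unchanged. For hardness of MULT, take a power of two $\theta\ge U$. The optimal cost is at most $\theta$ if the initial support is winning and is infinite otherwise, so (F1) applies. ∎

*Remark 2.* The last argument also shows that MULT is EXPTIME-hard for general POMDPs. Its exact complexity for $\epsilon$ in binary remains open. The stability used in this section fails once there are observations. In Lemma 4, making the signal fair changes its distribution by a relative amount of about $2^{-\ell}$ per round, yet multiplies the optimal cost by at least $2^{\ell-2}$.
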